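# MoLT: Moment Leaf Tests for Polynomial-Time Causal Discovery in Dense Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise models (ANMs) that mix linear and nonlinear mechanisms can be sorted with polynomially many regressions and independence tests. The guarantee for LoSAM, like the earlier one for RESIT, assumes infinite data and a perfect test. We introduce MoLT, which recovers the whole causal graph in polynomial time from polynomially many samples. It needs no bound on the degrees, no faithfulness and no assumed gap for a test statistic. The noise may be Gaussian, Laplace, bounded, or smooth with exponential tails. The mechanisms must be smooth, quantitatively not linear Gaussian, and approximable in a dictionary of polynomial size. This includes nonparametric additive mechanisms on complete graphs. The main step shows that a false leaf is always exposed by a moment whose degree depends neither on the dimension nor on the strength of the edges.

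## 1 Introduction

When experiments are unavailable, causal directions must be inferred from restrictions on how the data were generated. An ANM writes each variable as a function of its parents plus independent noise. Apart from exceptional cases, this determines the directed acyclic graph (DAG) [Hoyer et al., 2009, Peters et al., 2014].

Hiremath, Ghosal and Gan [2025] propose LoSAM for ANMs with mixed mechanisms and general noise. Their main theorem states that it returns a valid topological sort of a faithful, identifiable ANM, given infinite data, consistent regression and a perfect independence test. They bound its runtime on $n$ samples of $d$ variables by $O(d^3n^2)$ and leave sample complexity open. Without a bound on $n$, the cost of a correct answer is unknown.

Two obstacles remain even when regression is easy. First, the residual of a false leaf may depend on the other $d-1$ variables only through an unknown nonlinear combination, which the test must find. Second, dense graphs with standardized variables typically have weak edges. Identifiability says that the evidence for a direction is nonzero, but does not say how fast it vanishes as the edge weakens.

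| Method | Model | Guarantee |
|---|---|---|
| RESIT [Peters et al., 2014] | Restricted ANM | Regression and independence oracles |
| LoSAM [Hiremath et al., 2025] | Restricted, faithful ANM | Regression and independence oracles |
| CAM [Bühlmann et al., 2014] | Nonlinear additive mechanisms | Consistency of an exact search over orderings |
| NPVAR [Gao et al., 2020] | Constrained residual variances | Finite samples |
| SCORE [Rolland et al., 2022, Zhu et al., 2023] | Nonlinear Gaussian | Finite samples, given a margin |
| Wang and Drton [2020] | Linear non-Gaussian | Finite samples, sparse graphs |
| **MoLT** | Mixed mechanisms and noise types, (A1)–(A4) | Polynomial samples and time, any graph |

*Table 1: Guarantees for learning ANMs.*

**Contributions.**

- **Leaf Identification:** We show that every false leaf violates a moment condition of bounded degree, by an amount polynomial in the edge strength (Theorem 3.4). The proof covers uniform and Laplace noise, to which the usual differential-equation condition for identifiability does not apply.
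- **Theoretical Guarantees:** We prove that MoLT recovers the DAG, and hence a valid sort, with polynomial samples and time (Theorem 4.1). The exponent does not depend on the in-degree. To our knowledge, this is the first such result for mixed mechanisms that assumes neither sparsity nor a relation among the noise variances.
- **Nonparametric Mechanisms:** The guarantee extends to nonparametric mechanisms with interactions of any fixed order and any number of parents (Corollary 4.2).

### 1.1 Related Works

Ni [2026] surveys causal discovery with functional models. Closest to our method is RESIT, which repeatedly removes a vertex whose regression residual is independent of the remaining variables. We keep this outer loop, which already avoids faithfulness, and replace its oracles. LoSAM instead starts from the roots, in order to use smaller covariate sets.

Finite-sample theory has mostly relied on extra structure. Variance-based methods constrain the noise scales [Ghoshal and Honorio, 2018, Gao et al., 2020], and their recent extension by Shah et al. [2026] assumes linear mechanisms with a known common noise law. Wang and Drton [2020] use residual moments in linear models and search over subsets whose size is the in-degree.

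Several of our tools are known. The smooth case of Lemma 3.2 follows the mixed-derivative method of Hoyer et al. [2009] and Zhang and Hyvärinen [2009], who found the exceptional noise families. Its bounded case uses the classical link between transform zeros and incomplete location families (see Mattner [1993]). The Appell polynomials in Lemma 3.3 also underlie the higher-order orthogonal moments of Mackey et al. [2018] and Jin et al. [2025]. Rosasco et al. [2013] select variables by the norms of partial derivatives, as we do. The new ingredient is Theorem 3.4, which is uniform over dimensions and edge strengths.

## 2 Problem Setup

Let $G=(V,E)$ be a DAG on $d\ge2$ vertices. A set $A\subseteq V$ is *ancestral* if it contains the parents of its members. A *leaf of $A$* is a member with no child in $A$. We write $\|X\|=(\mathbb EX^2)^{1/2}$ and $\langle x\rangle=1+\|x\|_1$. The function $h|_{u=y}$ is $h$ with $x_u$ frozen at $y$. Fix $\kappa\ge1$.

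**Definition 2.1 (ANM).** The variables satisfy $x_v=f_v(x_{\mathrm{Pa}(v)})+\varepsilon_v$ with independent noises. The *strength* of $u$ in $f_v$ is $s_{uv}=\|\partial_uf_v\|$, which is zero for non-parents.

**Definition 2.2 (Noise Class).** A *noise class* $\mathcal N$ is a weakly compact set of centered laws. Each satisfies $\mathbb E\exp(|\varepsilon|/\kappa)\le2$ and has a density $p$ with $\int|p(y+t)-p(y)|\,dy\le\kappa|t|$. Each is of one of four types:

1. a law whose support is a compact interval;
2. a Laplace law;
3. a Gaussian law;
4. a law with a positive $C^5$ density whose score $\psi=p'/p$ solves no equation $\psi'=c_0+c_1\psi+c_2\psi^2$ on $\mathbb R$.

Besides the Gaussian, this equation describes only the log-gamma and generalized logistic families, both of which admit reversible ANMs. Different vertices may have different, unknown laws in $\mathcal N$.

**Definition 2.3 (Dictionary).** A *dictionary* is a list of known $C^3$ functions $\phi_1,\dots,\phi_m$ on $\mathbb R^d$ with $|\phi_j(0)|\le1$, together with known bounds
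$$|\partial_u^r\phi_j|\le L_{ju}\le1,\qquad r=1,2,3.$$
We say that $\phi_j$ *involves* $u$ if $L_{ju}>0$. A frozen function no longer involves the frozen vertex. The list contains the constant $1$, involving no vertex, and each coordinate $x_u$, involving only $u$. For $a\in\mathbb R^m$, put $N_u(a)=\sum_j|a_j|L_{ju}$.

Evaluating $\phi_j$ or $\partial_u\phi_j$ counts as one operation.

**Assumptions.** Let $0<\beta\le1$, $M\ge1$ and $\zeta\ge0$.

- **(A1) Tails.** Each $\varepsilon_v$ has its law in $\mathcal N$, and $\mathbb E\exp(|x_v|/\kappa)\le2$.
- **(A2) Edges.** Each $f_v$ is $C^3$. For every edge $u\to v$, we have $\beta\le s_{uv}\le\kappa$ and $\sup|\partial_u^rf_v|\le\kappa s_{uv}$ for $r=1,2,3$.
- **(A3) No linear Gaussian edge.** For every edge $u\to v$, either $\|\partial_u^2f_v\|\ge s_{uv}/\kappa$, or $\varepsilon_v$ has Kolmogorov distance at least $1/\kappa$ from the centered Gaussian of the same variance.
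- **(A4) Approximation.** For each $v$ there is $a_v\in\mathbb R^m$ with $\|a_v\|_1\le M$, $N_u(a_v)\le\kappa s_{uv}$ for all $u$, and $|f_v(x)-a_v\cdot\phi(x)|\le\zeta\langle x\rangle$ for all $x$.

We set $D=dM/\beta$. Constants $c,C>0$ depend only on $\kappa$ and $\mathcal N$ and may change between occurrences. The algorithm is given $\kappa,\mathcal N,\beta,M$ and the dictionary.

**Example.** On any DAG, including the complete one, let
$$x_v=\sum_{u\in\mathrm{Pa}(v)}\theta_{uv}b_{uv}(x_u)+\varepsilon_v,\qquad b_{uv}(y)\in\{y,\tanh y,\sin y\},$$
with $|\theta_{uv}|\ge1/(2d)$ and $\sum_u|\theta_{uv}|\le1/2$. Let each noise be a standard uniform, Laplace or Gaussian variable, centered, with no linear edge into a vertex whose noise is Gaussian.

The triangle inequality for the sub-exponential norm gives (A1). The variables are then uniformly tight with bounded densities. So $\|b'_{uv}(x_u)\|$ is bounded below, as is $\|b''_{uv}(x_u)\|$ on nonlinear edges. All assumptions hold with an absolute $\kappa$, with $\zeta=0$, and with $m$, $M$ and $1/\beta$ all $O(d)$. Paths may cancel.

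**Outline.** Section 3 develops a test for leaves (Algorithm 1). Section 4 applies it recursively (Algorithm 2) and states the guarantees. Proofs are in the appendices.

## 3 Leaf Finding

Suppose that a non-leaf $u$ is regressed on the other variables and its residual looks independent of them. Let $z$ be the last vertex, in a true ordering, that is either a child of $u$ or a variable used by the fit. We then have two equations for the pair $(x_u,x_z)$: the true one for $x_z$ and the fitted one for $x_u$.

The remaining variables enter these equations only through two random intercepts and two random univariate functions. The next definition records this structure, in which $d$ no longer appears. Put $\kappa'=8\kappa^2$, and enumerate the rationals as $y_1=0,y_2,y_3,\dots$

**Definition 3.1 ($K$-Reversal).** Take numbers $\tau,\rho\in[0,\kappa']$ with $\lambda=\max(\tau,\rho)>0$, and random variables $U,Z,H,R,\varepsilon,e$ with finite moments of all orders. Take random $C^3$ functions $f,g$ that vanish at $0$ and whose first three derivatives are bounded by $1$ in absolute value. Put $W=(H,R,f,g)$. These objects form a *$K$-reversal* if:

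- **(R1)** $Z=H+\tau f(U)+\varepsilon$ and $U=R+\rho g(Z)+e$.
- **(R2)** $\varepsilon$ has its law in $\mathcal N$ and is independent of $(U,W)$. Both $U$ and $Z$ satisfy the tail bound in (A1).
- **(R3)** If $\rho>0$, then $\|g'(Z)\|\ge1/\kappa'$. If $\tau>0$, then $\|f'(U)\|\ge1/\kappa'$, and either $\|f''(U)\|\ge1/\kappa'$ or $\varepsilon$ satisfies the distance bound in (A3).
- **(R4)** The first $K$ moments of $e$ are each within $2/K$ of those of some law in $\mathcal N$.
- **(R5)** $|\mathrm{Cov}(e^j,Q)|\le\lambda^2/K$ for all $j\le K$ and all monomials $Q$ of degree at most $K$ in $Z$, $g(Z)$, $H$, $R$ and $f(y_i),g(y_i)$, $i\le K$.

We rule out reversals by examining their limits as $K\to\infty$.

**Strong Edges.** If $\lambda$ stays away from zero, the limit is an exact ANM in both directions, conditionally on $W$.

**Lemma 3.2 (Exact Reversal).** *Let $U,Z$ have finite variance and let $F,G$ be Lipschitz $C^2$ functions. Suppose that $Z=F(U)+\varepsilon$ and $U=G(Z)+e$, where $\varepsilon$ is independent of $U$, $e$ is independent of $Z$, and both noises have laws in $\mathcal N$. If $\varepsilon$ is Gaussian, then $F''(U)=0$ a.s. Otherwise $G'(Z)=0$ a.s.*

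**Weak Edges.** If $\lambda\to0$, the limiting pair is conditionally independent, so Lemma 3.2 gives no contradiction. We must instead use the terms of orders $\lambda$ and $\lambda^2$.

The *Appell polynomials* $P_k$ of $\varepsilon$ are defined by the formal identity
$$\frac{\exp(ty)}{\mathbb E\exp(t\varepsilon)}=\sum_{k\ge0}P_k(y)\frac{t^k}{k!}.$$
Each $P_k$ is monic of degree $k$, its coefficients are polynomials in the first $k$ moments of $\varepsilon$, and $\mathbb EP_k(\varepsilon+y)=y^k$. Applied to both noises at once, these polynomials isolate each power of $\lambda$ and yield the hypothesis of the next lemma.

**Lemma 3.3 (Infinitesimal Reversal).** *Let $\varepsilon$ have its law in $\mathcal N$ and let $h$ be a Lipschitz $C^2$ function. Suppose that $\mathbb E[h(\varepsilon)^jP_k(\varepsilon)]=0$ for $j\in\{1,2\}$ and all $k>j$. Then either $h(\varepsilon)$ is a.s. constant, or $\varepsilon$ is Gaussian and $h$ is affine.*

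The lemmas are proved in Appendices A.1 and A.2. Together they give our main structural result (proof in Appendix C.1).

**Theorem 3.4 (Bounded Degree Suffices).** *There is an integer $K=K(\kappa,\mathcal N)\ge1$ for which no $K$-reversal exists.*

**Leaf Test.** Fix this $K$. The true mechanism is unknown, so we cannot check (R5) directly. However, every variable in (R5) is nearly a linear combination of dictionary functions and their frozen versions. It therefore suffices to check products of those.

Let $\mathcal D(B)$ consist of the functions $\phi_j$ and $\phi_j|_{v=y_i}$, for $v\in V$ and $i\le K$, that involve only vertices of $B$. Fix a finite set $\mathcal N_0\subseteq\mathcal N$ such that every law in $\mathcal N$ has its first $K$ moments within $1/(2K)$ of those of a member of $\mathcal N_0$. Put
$$\eta=\frac{\beta^2}{4K(2M/\beta)^K},\qquad \widehat{\mathbb E}h=\frac1n\sum_{i=1}^nh(x^{(i)})\,\mathbf 1\{\langle x^{(i)}\rangle\le T\},$$
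where the $x^{(i)}$ are i.i.d. samples. The cutoff $T$ and an accuracy $\xi$ are chosen below. Both minimizations in the test are convex quadratic programs, solved to additive error $\xi$.

> **Algorithm 1: Leaf Test**
>
> **Input:** a set $A\subseteq V$ and a vertex $u\in A$.
>
> **Stage 1: Fit the Mechanism**
>
> 1. Minimize $\widehat{\mathbb E}(x_u-a\cdot\phi)^2$ subject to $\|a\|_1\le M$ and $N_v(a)=0$ for $v\notin A\setminus\{u\}$. Call the fitted function $\hat f_1$.
> 2. Put $\hat s_v=(\widehat{\mathbb E}(\partial_v\hat f_1)^2)^{1/2}$ and $S=\{v:\hat s_v\ge\beta/2\}$.
> 3. Repeat step 1 with the added constraints $N_v(a)\le2\kappa\hat s_v$ for $v\in S$ and $N_v(a)=0$ for $v\notin S$. Call the fit $\hat f$, and put $e=x_u-\hat f$.
>
> **Stage 2: Check the Fit and the Residual**
>
> 4. Require $\hat s_v\le2\kappa$ and $\widehat{\mathbb E}(\partial_v\hat f)^2\ge\hat s_v^2/4$ for all $v\in S$.
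> 5. Require $\widehat{\mathbb E}e,\dots,\widehat{\mathbb E}e^K$ to be within $1/K$ of the moments of some law in $\mathcal N_0$.
> 6. Require $|\widehat{\mathbb E}[e^jQ]-\widehat{\mathbb E}e^j\,\widehat{\mathbb E}Q|\le\eta$ for all $j\le K$ and all products $Q$ of at most $K$ members of $\mathcal D(A\setminus\{u\})$.
>
> **Return** "leaf with parents $S$" if all requirements hold. Otherwise reject.

Call the sample *$\xi$-accurate* if $|\widehat{\mathbb E}Q-\mathbb EQ|\le\xi$ for every product $Q$ of at most $2K$ functions from $\mathcal D(V)\cup\{\partial_v\phi_j\}_{v,j}$. The next two lemmas are proved in Appendices A.3 and A.4.

**Lemma 3.5 (Moment Estimation).** *Let $\xi,\delta\in(0,1)$. For a suitable $T\le(d/\xi)^C$, a sample of size $n\ge(d/\xi)^C\log(m/\delta)$ is $\xi$-accurate with probability at least $1-\delta$.*

**Lemma 3.6 (Derivative Stability).** *Assume (A1) and (A2). Let $B\ge1$, and let $h$ satisfy $|\partial_vh|,|\partial_v^2h|\le B$ and $\|h\|\le1$. Then $\|\partial_vh\|^2\le CdB^2\|h\|^{2/5}$.*

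By Lemma 3.6, accurate prediction implies accurate edge strengths. We therefore need no eigenvalue condition on the dictionary. Appendix B combines these results as follows.

**Proposition 3.7 (Correctness of Leaf Test).** *There is $C_1=C_1(\kappa,\mathcal N)$ with the following property. Put $\xi=D^{-C_1}$, assume (A1)–(A4) with $\zeta\le\xi$, and let the sample be $\xi$-accurate. Then, for every ancestral $A$ and every $u\in A$, Algorithm 1 accepts if and only if $u$ is a leaf of $A$. When it accepts, $S=\mathrm{Pa}(u)$.*

## 4 Sort-Finding

Removing a leaf from an ancestral set leaves an ancestral set, so the test can be applied repeatedly. It also returns the parents of each leaf, which makes a separate pruning phase unnecessary.

> **Algorithm 2: MoLT**
>
> 1. Set $A=V$ and let $\pi$ be the empty list.
> 2. While $A\ne\emptyset$, find a vertex $u\in A$ accepted by Algorithm 1, and stop with failure if there is none. Record its parents $S$, put $u$ at the front of $\pi$, and remove $u$ from $A$.
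> 3. **Return** $\pi$ and the recorded graph.

### 4.1 Theoretical Guarantees

**Theorem 4.1 (MoLT Correctness and Runtime).** *For every $\kappa$ and noise class $\mathcal N$ there is a constant $C$ with the following property. Let an ANM on any DAG $G$ satisfy (A1)–(A4) with $\zeta\le(dM/\beta)^{-C}$, and let $\delta\in(0,1)$. If*
$$n\ge(dM/\beta)^C\log(m/\delta),$$
*then MoLT returns $G$ and a valid topological sort with probability at least $1-\delta$. It uses at most $n\,(dmM/\beta)^C$ operations.*

The proof is in Appendix C.2. The required accuracy $\zeta$ does not depend on $m$, so the dictionary can be refined to cover infinite-dimensional classes (proof in Appendix C.3).

**Corollary 4.2 (Nonparametric Mechanisms).** *Assume (A1)–(A3), let $q\ge1$, and suppose that*
$$f_v(x)=c_v+\sum_{u\in\mathrm{Pa}(v)}c_{uv}x_u+\int\cos(\omega\cdot x+\theta)\,\mu_v(d\omega,d\theta).$$
*Here $\mu_v$ is an unknown signed measure over $\theta\in[0,2\pi]$ and over vectors $\omega$ with at most $q$ nonzero entries, all in $\mathrm{Pa}(v)$. Suppose also that*
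$$|c_v|+\sum_u|c_{uv}|+\int(1+\|\omega\|_1)^3\,d|\mu_v|\le M,\qquad |c_{uv}|+\int(|\omega_u|+|\omega_u|^3)\,d|\mu_v|\le\kappa s_{uv}.$$
*Then $G$ can be recovered with probability at least $1-\delta$ from $n\ge qD^C\log(2/\delta)$ samples in $nD^{Cq}$ operations.*

The parameter $q$ limits the order of interactions, while each vertex may have up to $d-1$ parents. Causal additive models have $q=1$.

**Discussion.** Compared with the main theorem for LoSAM, Theorem 4.1 removes infinite data, both oracles and faithfulness, and it recovers the edges as well as the order. It does not cover every model in that theorem. It excludes heavy tails, noise outside Definition 2.2 and mechanisms with no small dictionary. Fixing $\kappa$ also bounds the signal-to-noise ratio.

The degree $K$, and hence the exponent $C$, comes from a compactness argument, and we give no numerical bound on it. The result is a complexity guarantee, and we report no experiments. Whether the exponent can be made an absolute constant remains open.

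## References

- P. Bühlmann, J. Peters and J. Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. *Annals of Statistics*, 2014.
- M. Gao, Y. Ding and B. Aragam. A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*, 2020.
- A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*, 2018.
- S. Hiremath, P. Ghosal and K. Gan. LoSAM: Local search in additive noise models with mixed mechanisms and general noise for global causal discovery. *UAI*, 2025. arXiv:2410.11759.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS 21*, 2009.
- J. Jin, L. Mackey and V. Syrgkanis. It's hard to be normal: The impact of noise on structure-agnostic estimation. *NeurIPS*, 2025.
- L. Mackey, V. Syrgkanis and I. Zadik. Orthogonal machine learning: Power and limitations. *ICML*, 2018.
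- L. Mattner. Some incomplete but boundedly complete location families. *Annals of Statistics*, 1993.
- Y. Ni. Causal discovery beyond conditional independence. arXiv:2610.23543, 2026.
- J. Peters, J. Mooij, D. Janzing and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 2014.
- P. Rolland et al. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.
- L. Rosasco, S. Villa, S. Mosci, M. Santoro and A. Verri. Nonparametric sparsity and regularization. *JMLR*, 2013.
- U. Shah, P. Birmpa and R. Morrison. Learning non-Gaussian SEMs with conditional risk, and why the direction of recursion matters. arXiv:2610.14246, 2026.
- Y. S. Wang and M. Drton. High-dimensional causal discovery under non-Gaussianity. *Biometrika*, 2020.
- K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.
- Z. Zhu, F. Locatello and V. Cevher. Sample complexity bounds for score-matching: Causal discovery and generative modeling. *NeurIPS*, 2023.

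# APPENDIX

We use two standard facts.

**(F1)** Let $Y$ have countably many coordinates, each with a finite exponential moment, and let $X\in L^2$. If $X$ is orthogonal to all polynomials in $Y$, then $\mathbb E[X\mid Y]=0$. Indeed, for finitely supported $w$, the function $t\mapsto\mathbb E[X\exp(it\,w\cdot Y)]$ is analytic in a strip around $\mathbb R$ and has zero Taylor series. Fourier uniqueness and martingale convergence finish the argument. Similarly, a law with a finite exponential moment is determined by its moments.

**(F2)** If $X$ has no atoms, $h$ is $C^2$ and $h(X)$ is a.s. constant, then $h'(X)=h''(X)=0$ a.s. This holds because the support of $X$ has no isolated points.

## A LEMMA PROOFS

### A.1 Proof of Lemma 3.2

Both $U$ and $Z$ have densities. If they are independent, then $\mathrm{Var}\,F(U)=\mathrm{Cov}(Z,F(U))=0$, and likewise $G(Z)$ is constant. Both conclusions then follow from (F2). So assume that they are dependent. In particular, neither $F$ nor $G$ is constant.

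Let $I$ and $J$ be the supports of $\varepsilon$ and $e$. The support of $(U,Z)$ is
$$\Sigma=\{(u,z):u\in\mathrm{supp}\,U,\ z\in F(u)+I\}=\{(u,z):z\in\mathrm{supp}\,Z,\ u\in G(z)+J\}.$$
If $I=\mathbb R$, then $G(z)+J=\mathrm{supp}\,U$ for all $z$. Since $G$ is not constant, $J$ cannot be compact. By symmetry, either both supports are compact intervals or both equal $\mathbb R$.

**Case 1: compact supports.** We show that $G'(Z)=0$ a.s. After shifting the noises, $I=[0,a]$ and $J=[0,b]$.

Each connected component $\mathcal U$ of $\mathrm{supp}\,U$ has length at least $b$. The event $\{U\in\mathcal U\}$ agrees a.s. with $\{G(Z)+J\subseteq\mathcal U\}$, so conditioning on it preserves both ANMs. We may therefore assume that $\mathrm{supp}\,U=\mathcal U$ and that $\mathrm{supp}\,Z$ is an interval. If $F$ is constant on $\mathcal U$, we are back in the independent case, so assume that it is not.

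Suppose that $F(u_1)=F(u_2)$ with $u_1,u_2\in\mathcal U$. Horizontal sections of $\Sigma$ are intervals, so $F(u_1)+I\subseteq F(u)+I$ for all $u$ between them. Hence $F(u)=F(u_1)$. Thus $F$ has connected fibers in $\mathcal U$ and is monotone there. The same holds for $G$ on $\mathrm{supp}\,Z$. Reflecting $Z$ if necessary, take $F$ nondecreasing.

Let $O$ be the nonempty open set of interior points of $\mathcal U$ where $F'>0$. For $u\in O$, the horizontal section at height $F(u)+a$ is
$$\{u'\in\mathcal U:F(u)\le F(u')\le F(u)+a\}.$$
It has left endpoint $u$ and length $b$. So $O+b$ is an open subset of $\mathcal U$, and the right endpoint satisfies $F(u+b)=F(u)+a$. The section at height $F(u)$ similarly gives $F(u-b)=F(u)-a$. Differentiating shows that $O\pm b\subseteq O$. Hence $\mathcal U=\mathbb R$, the derivative $F'$ has period $b$, and $F(u)-\gamma u$ is bounded for $\gamma=a/b$. It follows that $Z-\gamma U$ and $Z-\gamma G(Z)$ are bounded.

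The function $\mathbb E\exp(t\varepsilon)$ is entire of exponential type. It has a complex zero $t_0$, since otherwise Hadamard's factorization theorem would make $\varepsilon$ constant. For real $\omega$, the two ANMs give
$$0=\mathbb E\exp\big(t_0(Z-\gamma U)+i\omega U\big)=\mathbb E\exp\big((i\omega-\gamma t_0)e\big)\cdot\mathbb E\exp\big(t_0(Z-\gamma G(Z))+i\omega G(Z)\big).$$
The first factor on the right has isolated zeros in $\omega$. By continuity and Fourier uniqueness,
$$\mathbb E\big[\exp(t_0(Z-\gamma G(Z)))\mid G(Z)\big]=0.$$
A fiber of $G$ in $\mathrm{supp}\,Z$ that contains a point with $G'\ne0$ is a singleton. Conditioning on such a fiber leaves the exponential unchanged, and it is nonzero. Therefore $G'(Z)=0$ a.s.

**Full supports.** In the remaining cases all densities are positive and continuous. Write $\ell_\varepsilon,\ell_e$ for the log-densities of the noises. The two factorizations of the joint density give
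$$\ell_\varepsilon(z-F(u))-\ell_e(u-G(z))=\log p_Z(z)-\log p_U(u).\tag{1}$$
We will twice use the following observation.

$(*)$ It is impossible that $F'\equiv\gamma\ne0$ and $G'\equiv1/\gamma$. Otherwise $e=-\varepsilon/\gamma+\text{const}$, so $\varepsilon$ is independent of $Z$. This contradicts $\mathrm{Cov}(\varepsilon,Z)=\mathrm{Var}\,\varepsilon>0$.

**Case 2: one noise is Laplace.** We derive a contradiction. By symmetry, let $\varepsilon$ be Laplace with scale $\sigma$. For $u_1<u_2$ with $F(u_1)\ne F(u_2)$, equation (1) gives, for all $z$,
$$\frac{|z-F(u_2)|-|z-F(u_1)|}{\sigma}=\ell_e(u_1-G(z))-\ell_e(u_2-G(z))+\text{const}.$$
The left side has corners, so $e$ must also be Laplace, say with scale $\sigma'$.

For $z$ strictly between $F(u_1)$ and $F(u_2)$, the left side has slope $\pm2/\sigma$. The right side is locally constant when $G(z)\notin[u_1,u_2]$. Hence $G(z)\in[u_1,u_2]$ and $|G'(z)|=\sigma'/\sigma$ for these $z$.

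Now let $u_1$ and $u_2$ approach, from either side, a point $u$ with $F'(u)\ne0$. We obtain $G(F(u))=u$ at every such point, and hence $|F'(u)|=\sigma/\sigma'$. By continuity $F'$ is a nonzero constant, and $G=F^{-1}$. This contradicts $(*)$.

**Case 3: both densities are $C^5$.** The mixed derivative of (1) is
$$F'(u)\,\ell_\varepsilon''(z-F(u))=G'(z)\,\ell_e''(u-G(z)).\tag{2}$$
Let $Y$ be a component of the nonempty open set $\{\ell_\varepsilon''\ne0\}$. Where $F'(u)\ne0$ and $z-F(u)\in Y$, all four factors in (2) are nonzero. Take logarithms of absolute values, take the mixed derivative again, and divide by (2). With $r=(\log|\ell''|)''/\ell''$, this gives
$$r_\varepsilon(z-F(u))=r_e(u-G(z)).$$
Differentiating in $u$ and in $z$ and eliminating $r_e'$ yields
$$\big(1-F'(u)G'(z)\big)\,r_\varepsilon'(z-F(u))=0.$$

Suppose that $r_\varepsilon'\ne0$ on an open subinterval $Y'$. Then $F'(u)G'(z)=1$ whenever $F'(u)\ne0$ and $z-F(u)\in Y'$. So $F'$ is locally constant where it is nonzero. It is therefore a nonzero constant, and $G'\equiv1/F'$, contradicting $(*)$.

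Thus $r_\varepsilon$ is constant on $Y$. Integrating twice shows that $\psi=\ell_\varepsilon'$ solves $\psi'=c_0+c_1\psi+c_2\psi^2$ on $Y$. At a finite endpoint of $Y$ we would have $\psi'=0$, and uniqueness for this differential equation would make $\psi$ constant on $Y$. Hence $Y=\mathbb R$, and $\varepsilon$ is Gaussian by Definition 2.2. By symmetry, $e$ is Gaussian too. Equation (2) now shows that $F'$ is constant. ∎

### A.2 Proof of Lemma 3.3

The Taylor coefficients at $0$ of $\mathbb E[h(\varepsilon)^j\exp(t\varepsilon)]/\mathbb E\exp(t\varepsilon)$ are $\mathbb E[h(\varepsilon)^jP_k(\varepsilon)]/k!$. So for $j=1,2$ the numerator equals the denominator times a polynomial of degree at most $j$. This identity extends analytically along the imaginary axis. Fourier inversion gives, as distributions,
$$hp=a_0p+a_1p',\qquad h^2p=b_0p+b_1p'+b_2p'',$$
with real coefficients.

If $a_1=0$, then $h(\varepsilon)$ is constant. Otherwise $p'=\psi p$, where $\psi=(h-a_0)/a_1$. Then $p$ is positive and $C^3$, and $\psi$ is nonconstant because $p$ is integrable. The second identity takes the form
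$$\psi^2=c_0+c_1\psi+c_2(\psi^2+\psi').$$
If $c_2=0$, the continuous function $\psi$ would take at most two values and so be constant. Hence $\psi'$ is a polynomial of degree at most two in $\psi$. By Definition 2.2, $\varepsilon$ is Gaussian, so $\psi$ and $h$ are affine. ∎

### A.3 Proof of Lemma 3.5

There are at most $(Cdm)^{2K}$ products. Each is bounded by $C\langle x\rangle^{2K}$, and (A1) gives $\mathbb E\langle x\rangle^{2K+1}\le Cd^{2K+1}$. Truncation therefore changes each mean by at most $Cd^{2K+1}/T$. Choose $T$ to make this bound $\xi/2$.

The truncated products are bounded by $CT^{2K}$. By Hoeffding's inequality and a union bound, $n\ge CT^{4K}\xi^{-2}\log(dm/\delta)$ suffices. Since $m>d\ge2$, this has the stated form. ∎

### A.4 Proof of Lemma 3.6

Let $x'$ be $x$ with $t\in(0,1]$ added to coordinate $v$. Factor the laws of $x$ and $x'$ along a topological ordering. Their conditional laws differ by a shift of $t$ at $v$, by a shift of at most $\kappa^2t$ at each child of $v$, and nowhere else. Sequential coupling bounds their total variation distance by $d\kappa^3t$.

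Thus $|h(x)|$ and $|h(x')|$ are both at most $t^2$, except with probability at most $2\|h\|^2t^{-4}+d\kappa^3t$. When both bounds hold, Taylor's theorem gives $|\partial_vh(x)|\le(2+B)t$. Therefore
$$\|\partial_vh\|^2\le(2+B)^2t^2+B^2\big(2\|h\|^2t^{-4}+d\kappa^3t\big).$$
Take $t=\|h\|^{2/5}$, or let $t\to0$ if $\|h\|=0$. ∎

## B PROPOSITION PROOF

### B.1 Proof of Proposition 3.7

Call a quantity *negligible* if it is at most $CD^C\xi^c$, with constants that do not depend on $C_1$. Every tolerance used below is at least $D^{-C}$, and $D\ge2$. A large enough $C_1$ therefore puts all the negligible quantities below all the tolerances.

Every fit has coefficient norm at most $M$. Expanding into products shows that each empirical loss, derivative norm, moment and covariance in Algorithm 1 differs negligibly from its population value. This holds uniformly over feasible fits, so we may treat the fitted functions as fixed.

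**Leaves are accepted.** Let $u$ be a leaf of $A$. Since $A$ is ancestral, $\varepsilon_u$ is independent of $x_{A\setminus\{u\}}$. The population loss of a feasible $a$ is therefore $\mathrm{Var}\,\varepsilon_u+\|f_u-a\cdot\phi\|^2$.

The vector $a_u$ from (A4) is feasible in step 1, so $\|\hat f_1-f_u\|$ is negligible. Lemma 3.6 with $B=M+\kappa^2$ gives $|\hat s_v-s_{vu}|\le\beta/10$ for all $v$. Hence $S=\mathrm{Pa}(u)$, and $a_u$ is also feasible in step 3.

By the same argument, $\|\hat f-f_u\|$ is negligible, and the empirical norm of $\partial_v\hat f$ is within $\beta/10$ of $s_{vu}$. Step 4 therefore passes.

Both $|e|$ and $|\varepsilon_u|$ are at most $(M+2)\langle x\rangle$, and $e-\varepsilon_u=f_u-\hat f$. By Cauchy–Schwarz, replacing $e$ with $\varepsilon_u$ changes the population quantities in steps 5 and 6 negligibly. The moments of $\varepsilon_u$ are within $1/(2K)$ of those of a member of $\mathcal N_0$, and its covariances in step 6 vanish. Both steps pass.

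**Non-leaves are rejected.** Suppose that $u$ has a child in $A$ and is accepted. Fix a true topological ordering. Let $z$ be the last vertex among $S$ and the children of $u$ in $A$. Then $z$ comes after $u$. Put
$$U=x_u,\quad Z=x_z,\quad\varepsilon=\varepsilon_z,\quad H=f_z|_{u=0},\quad R=\hat f|_{z=0},\quad\tau=\kappa s_{uz}.$$
Let $\rho=2\kappa\hat s_z$ if $z\in S$, and $\rho=0$ otherwise. Define
$$f(y)=\frac{f_z|_{u=y}-H}{\tau},\qquad g(y)=\frac{\hat f|_{z=y}-R}{\rho},$$
taking the function to be zero when its denominator is zero. At least one of $\tau,\rho$ is nonzero, and each nonzero one lies in $[\beta,\kappa']$. We check that these objects, with $e=x_u-\hat f$, form a $K$-reversal.

The derivative bounds on $f$ and $g$ follow from (A2) and step 3, and (R1) holds by construction. The pair $(U,W)$ is a function of variables preceding $z$, which with (A1) gives (R2).

If $\tau>0$, then $\|f'(U)\|=1/\kappa$, and (A3) gives the alternative required in (R3). If $\rho>0$, step 4 gives $\|\partial_z\hat f\|\ge\hat s_z/4$, so $\|g'(Z)\|\ge1/(8\kappa)$. This proves (R3). Step 5 gives (R4).

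For (R5), note that $\mathrm{Pa}(z)\subseteq A$. By (A4), each variable listed in (R5) is a linear combination of members of $\mathcal D(A\setminus\{u\})$ with coefficient norm at most $2M/\beta$, plus an error of at most $C\zeta\langle x\rangle/\beta$. By step 6, the population covariances with products of these members are at most $2\eta$ in absolute value. Expanding a monomial $Q$ from (R5) gives
$$|\mathrm{Cov}(e^j,Q)|\le2\eta(2M/\beta)^K+CD^C\zeta\le\beta^2/K\le\lambda^2/K.$$
We have built a $K$-reversal, contradicting Theorem 3.4. ∎

## C THEOREM PROOFS

### C.1 Proof of Theorem 3.4

Suppose that a $K$-reversal exists for every $K$. We suppress the index $K$.

**Step 1: Pass to a limit.** By Arzelà–Ascoli, $f$ and $g$ range over a relatively compact subset of $C^2(\mathbb R)$, with locally uniform convergence of two derivatives. We have $|f(U)|\le|U|$ and $|g(Z)|\le|Z|$. By (R1), (R2) and (R4), each fixed moment of $U,Z,H,R,\varepsilon,e$ is bounded for large $K$.

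Along a subsequence, all the random objects therefore converge jointly in law, all the moments used below converge, and
$$\lambda\to\lambda_0,\qquad\tau/\lambda\to a,\qquad\rho/\lambda\to b,\qquad\max(a,b)=1.$$
The limit satisfies
$$Z=H+a\lambda_0f(U)+\varepsilon,\qquad U=R+b\lambda_0g(Z)+e.\tag{3}$$
Its noise $\varepsilon$ has a law in $\mathcal N$ and is independent of $(U,W)$.

By (R4) and compactness, the limit $e$ has the moments of a law in $\mathcal N$, and hence has that law. By (3), $H$ and $R$ have finite exponential moments. The coordinates $H,R,f(y_i),g(y_i)$ generate the $\sigma$-field of $W$. So (R5) and (F1) give $\mathbb E[e^j\mid Z,W]=\mathbb Ee^j$ for every $j$. Thus $e$ is independent of $(Z,W)$. In particular, both $U$ and $Z$ have densities given $W$.

Condition (R3) passes to the limit as follows.

- **(i)** If $b>0$, then $\|g'(Z)\|>0$.
- **(ii)** If $a>0$, then $\|f'(U)\|>0$.
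- **(iii)** If $a>0$ and $\varepsilon$ is Gaussian, then $\|f''(U)\|>0$.

For (iii), a Gaussian limit forces the Kolmogorov distances in (R3) to tend to zero, so the other alternative holds for large $K$.

**Step 2: The case $\lambda_0>0$.** If $a,b>0$, apply Lemma 3.2 to (3), conditionally on $W$. Its conclusion contradicts (iii) if $\varepsilon$ is Gaussian, and (i) otherwise.

If $a=0$, then $b=1$, and $Z=H+\varepsilon$ is independent of $U$ given $W$. Hence
$$0=\mathrm{Cov}(U,g(Z)\mid W)=\lambda_0\,\mathrm{Var}(g(Z)\mid W).$$
By (F2), this contradicts (i). The case $b=0$ contradicts (ii) in the same way.

**Step 3: The case $\lambda_0=0$.** Return to the sequence. Let $P_k$ and $\tilde P_j$ be the Appell polynomials of $\varepsilon$ and $e$. Their coefficients converge. Fix $j,k\ge1$ and a polynomial $w$ in the coordinates of $W$. We compute
$$\mathbb E\big[P_k(Z-H)\,\tilde P_j(U-R)\,w\big]$$
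in two ways.

First, $Z-H=\varepsilon+\tau f(U)$, and $\varepsilon$ is independent of $(U,W)$. So $P_k(Z-H)$ can be replaced exactly by $\tau^kf(U)^k$.

Second, $U-R=e+\rho g(Z)$. Expand the product in powers of $e$. The coefficient of each power is a polynomial of fixed degree, with bounded coefficients, in the variables of (R5). Replacing each power of $e$ by its mean therefore costs $O(\lambda^2/K)$. This replacement turns $\tilde P_j(U-R)$ into $\rho^jg(Z)^j$.

Equating the two results gives
$$\tau^k\,\mathbb E\big[f(U)^k\tilde P_j(U-R)\,w\big]=\rho^j\,\mathbb E\big[g(Z)^jP_k(Z-H)\,w\big]+o(\lambda^2).\tag{4}$$

For $\min(j,k)\le2$, divide (4) by $\lambda^{\min(j,k)}$ and pass to the limit, in which $Z=H+\varepsilon$ and $U=R+e$. Since $w$ is arbitrary, (F1) gives
$$b\,\mathbb E[g(H+\varepsilon)^jP_k(\varepsilon)\mid W]=0\qquad(j\in\{1,2\},\ k>j),\tag{5}$$
$$a\,\mathbb E[f(R+e)^k\tilde P_j(e)\mid W]=0\qquad(k\in\{1,2\},\ j>k),\tag{6}$$
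$$a\,\mathbb E[f(R+e)\tilde P_1(e)\mid W]=b\,\mathbb E[g(H+\varepsilon)P_1(\varepsilon)\mid W].\tag{7}$$

If $a=0$, then (5) and (7) make $g(H+\varepsilon)$ conditionally orthogonal to every $P_k(\varepsilon)$ with $k\ge1$. These span the centered polynomials in $\varepsilon$. By (F1), $g(Z)$ is constant given $W$, which by (F2) contradicts (i). The case $b=0$ is symmetric.

Finally, let $a,b>0$. Condition on $W$ and apply Lemma 3.3 to (5), with $h=g(H+\cdot)$. By (i) and (F2), $h(\varepsilon)$ is nonconstant for a set of values of $W$ of positive probability. So $\varepsilon$ is Gaussian.

Now apply Lemma 3.3 to (6), with noise $e$ and $h=f(R+\cdot)$. For almost every value of $W$, either $f(U)$ is constant or $f$ is affine. In both cases $f''(U)=0$ a.s., which contradicts (iii). ∎

### C.2 Proof of Theorem 4.1

Take $\xi=D^{-C_1}$ from Proposition 3.7. For large enough $C$, we have $\zeta\le\xi$, and Lemma 3.5 makes the sample $\xi$-accurate with probability at least $1-\delta$.

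On this event, Algorithm 1 is correct on all ancestral sets simultaneously. The set $V$ is ancestral, every nonempty ancestral set has a leaf, and removing a leaf keeps the set ancestral. By induction, MoLT returns a valid sort and every parent set.

There are at most $d^2$ calls to Algorithm 1. Each solves two convex quadratic programs of size polynomial in $d$ and $m$, to inverse-polynomial accuracy. Each also evaluates at most $(Cdm)^K$ statistics on $n$ samples. The set $\mathcal N_0$ has constant size. The total cost is at most $n(mD)^C$. ∎

### C.3 Proof of Corollary 4.2

Fix $h\in(0,1)$. Take the dictionary consisting of $1$, the coordinates, and the functions
$$\frac{\cos(\omega\cdot x+\theta)}{(1+\|\omega\|_1)^3},$$
where $\theta\in h\mathbb Z\cap[0,2\pi]$, and $\omega\in h\mathbb Z^d$ has at most $q$ nonzero entries and $\|\omega\|_1\le1/h$. For these functions use the derivative bounds $(|\omega_u|+|\omega_u|^3)/(1+\|\omega\|_1)^3$.

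Discard the part of $\mu_v$ with $\|\omega\|_1>1/h$, whose total variation is at most $Mh^3$. In the rest, round $\theta$ and each entry of $\omega$ toward zero onto the grid. This changes $f_v(x)$ by at most a further $Mh\langle x\rangle$. Neither operation increases either integral in the hypothesis. Hence (A4) holds with $\zeta=2Mh$.

Choose $h=D^{-C}/(2M)$, with $C$ from Theorem 4.1. After enlarging $C$, we have $m\le D^{Cq}$, and Theorem 4.1 gives both bounds. ∎
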